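# Double Mixture with Sharp Constants

Claude

*Autonomous unpublished manuscript*

Given a countable family of finite context models with prior $\pi$, an alphabet of size $\alpha$ and exchangeable observations, we construct a double mixture estimator with the following guarantee. Its Kullback-Leibler risk exceeds that of any model $m$ with $D_m$ contexts by at most $[(\alpha-1)D_m+1.26\log(1/\pi(m))]/N$, plus a remainder which is negligible when the counts of $m$ are large. The constant in front of $D_m$ is optimal, and no estimator attaining it can replace $1.26$ by a number below $1.255$.

In Vert's double mixture theorem both constants grow with $N$. The bounds for progressive mixtures keep them finite, but the second diverges as the first approaches its optimal value.

*Key words and phrases.* Double mixture, oracle inequality, Kullback-Leibler risk, leave-one-out regret, context trees.

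## 1. Introduction

Suppose that a letter $Y$ from an alphabet of size $\alpha$ must be predicted from a variable $X$, using $N-1$ earlier observations. A simple model $m$ divides the range of $X$ into $D_m$ contexts and fits one distribution in each. When many such models compete, with prior weights $\pi(m)$, an estimator pays two costs on top of the bias of the best one:

- a *parameter* cost, proportional to $(\alpha-1)D_m$;
- a *model* cost, proportional to $\log(1/\pi(m))$.

An oracle inequality bounds their sum by

$$\frac1N\Big(c_1(\alpha-1)D_m+c_2\log\frac1{\pi(m)}+\text{remainder}\Big),\tag{1.1}$$

where the remainder vanishes when every letter is seen often in every context of $m$. We look for the best constants $c_1,c_2$ for exchangeable data.

Vert ([18], theorem 1) applied Catoni's Gibbs estimator ([4]) to models and parameters together. He obtained $c_1=1/(2\beta)$ and $c_2=1/\beta$, with $\beta$ of order $\sqrt{\log\log N}/\log N$, and suggested that $\beta=1/2$ should often work.

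The logarithmic factor can be avoided by known methods. One may fit Laplace estimators on $n_0$ observations and aggregate them on the others with the progressive mixture rule ([1], [4], [20]), as in Blanchard ([2]) and Vert ([19]). This costs $(\alpha-1)D_m/(n_0+1)+\log(1/\pi(m))/(N-n_0)$, so that $1/c_1+1/c_2=1$ up to rounding. One may also keep updating the Laplace estimators, a form of suffix averaging (see [17]). Averaging their bounds $(\alpha-1)D_m/n$ over $n_0<n\le N$ gives $c_1=c_2\log\frac{c_2}{c_2-1}$. These are the best bounds of the form (1.1) that we know of. In both, $c_1>1$, and $c_2\to\infty$ as $c_1\to1$. At $c_2=1.26$ they give $c_1\approx4.85$ and $c_1\approx1.99$.

For a single model the optimal constant is $c_1=1$ (Fogel and Feder, [7]), or $1/2$ for i.i.d. data (Braess and Sauer, [3]). In Gaussian regression, Leung and Barron ([10]) used Stein's identity to aggregate models with no loss in the parameter cost, with $c_2=2$ in Kullback-Leibler units. Recent work treats fixed experts under bounded losses ([9]), and high-probability rates for fixed densities ([5]) or one fixed partition ([11]). It does not address the constants in (1.1).

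We prove that $c_1=1$ and $c_2=1.26$ hold together, and that $c_1=1$ forces $c_2\ge1.255$. The estimator is new, but several ingredients are borrowed:

- the reduction to leave-one-out losses ([4], [8]) and the averaging along a path in progressive mixtures;
- random likelihood weights ([13]), spike-and-slab priors ([12]) and priors that depend stably on the data ([6]);
- the control of selection bias by mutual information ([14], [15]);
- integration by parts with two replicas, as in spin glass theory ([16]).

Section 2 fixes the framework. Section 3 defines the estimator and states the main theorem, which is proved in section 6. Section 4 gives the lower bounds, and section 5 treats independent data and context trees.

## 2. Notations and framework

Let $\mathcal X$ be a measurable space and $\mathcal Y$ a set of size $\alpha\ge2$. The observations $Z_i=(X_i,Y_i)$, $1\le i\le N$, have an exchangeable law $P_N$.

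### 2.1. Finite context models

As in [18], a model $m$ is a measurable map $s_m$ from $\mathcal X$ to a set $\mathcal S_m$ of $D_m<\infty$ contexts. A parameter $\theta$ gives a distribution $\theta_s$ on $\mathcal Y$ to each context, and $p_{m,\theta}(y|x)=\theta^y_{s_m(x)}$. The family $\mathcal M$ of models is countable and carries a probability $\pi$.

For a sample $z$ and a model $m$, let $n_s^y$ be the number of observations with context $s$ and letter $y$, and let $n_s=\sum_yn_s^y$. Put

$$L_m(z)=\min_\theta\sum_i\log\frac1{p_{m,\theta}(y_i|x_i)}=\sum_{s,y}n_s^y\log\frac{n_s}{n_s^y},\qquad R_m(z)=\sum_{s,y}\frac1{n_s^y+1},$$

and $R_N(m)=\mathbf E_{P_N}R_m(Z_1^N)$.

### 2.2. Problem

The risk of an estimator $g$ is

$$\mathcal K(g)=\mathbf E_{P_N}\log\frac{P_N(Y_N|X_N;Z_1^{N-1})}{g(Y_N|X_N;Z_1^{N-1})}.$$

We want $g$ to satisfy, for every exchangeable $P_N$,

$$\mathcal K(g)\le\inf_{m,\theta}\Big\{\mathcal K(p_{m,\theta})+\frac1N\Big(c_1(\alpha-1)D_m+c_2\log\frac1{\pi(m)}+KR_N(m)\Big)\Big\}.\tag{2.2}$$

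## 3. The double mixture estimator

Fix an integer $k\ge3$. For a sample $z_I=(z_j)_{j\in I}$ and a model $m$, write

$$a_s^y=n_s^y+k,\qquad a_s=n_s+\alpha k,\qquad\hat\theta_s^y=\frac{a_s^y}{a_s},\qquad\mathrm{pen}^I(m)=\sum_{s,y}\frac{k^6}{n_s^y+k^4}.$$

An *expert* is a pair $\omega=(m,\lambda)$, where $\lambda$ is indexed by $\mathcal S_m\times\mathcal Y$. Each coordinate $\lambda_s^y$ is either a positive number, and is then called *free*, or a symbol $*$, and is then called *tied*. The expert predicts

$$f^I_\omega(y|x)=\lambda_s^y\exp\Big(1-\sum_{y'}\lambda_s^{y'}\Big),\qquad s=s_m(x),$$

where each tied coordinate is replaced by the corresponding entry of $\hat\theta$, computed from $z_I$. Since $re^{1-r}\le1$, we have $\sum_yf_\omega^I(y|x)\le1$.

The prior $\Pi^I$ draws $m$ from $\pi$ and then draws the coordinates independently. Coordinate $(s,y)$ is tied with probability $1-1/a_s^y$. Otherwise it equals $\hat\theta_s^ye^W$, where $W$ has density $\frac12e^{-|w|}$.

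Each observation receives a random inverse temperature, whose law depends on a time $t$.

**Definition 1.** *A schedule is a continuous, piecewise $C^1$ function $p:[0,T]\to[0,1]$ with bounded derivative and $p(0)=0$ such that, for some $\kappa\in(0,1)$,*

$$p'\ge1+\kappa,\qquad v'+2t+2v\le1-2\kappa,\tag{3.3}$$

*where $h=t/p$ and $v=p(1-p)h^2=t^2/p-t^2$.*

At time $t$ the weights $u_j$ are independent, equal to $h(t)\le1$ with probability $p(t)$ and to $0$ otherwise. They have mean $t$ and variance $v(t)$. Define the posterior

$$\rho^I_{t,u}(d\omega)\ \propto\ e^{-t\,\mathrm{pen}^I(m)}\prod_{j\in I}f_\omega^{I\setminus j}(y_j|x_j)^{u_j}\ \Pi^I(d\omega),\tag{3.4}$$

and the estimator, normalized in $y$,

$$g(y|x;z_I)\ \propto\ \frac1T\int_0^T\mathbf E_u\,\mathbf E_{\rho^I_{t,u}(d\omega)}f^I_\omega(y|x)\,dt.\tag{3.5}$$

Tied coordinates use the whole sample at every time, which preserves the optimal parameter cost. Free coordinates take over when the weights in a context are unbalanced.

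**Theorem 1.** *For every schedule there are constants $k$ and $K$, depending on the schedule only, such that for every $N$, every sequence $z_1^N$ and every $m\in\mathcal M$,*

$$\sum_{i=1}^N\log\frac1{g(y_i|x_i;(z_j)_{j\ne i})}\le L_m(z)+(\alpha-1)D_m+\frac1T\log\frac1{\pi(m)}+KR_m(z).\tag{3.6}$$

*There is a schedule with $1/T=1.26$. The resulting estimator satisfies, for every exchangeable $P_N$,*

$$\mathcal K(g)\le\inf_{m,\theta}\Big\{\mathcal K(p_{m,\theta})+\frac1N\Big((\alpha-1)D_m+1.26\log\frac1{\pi(m)}+KR_N(m)\Big)\Big\},$$

*where $K$ is an absolute constant, independent of $\alpha$, $N$, $\mathcal M$ and $\pi$.*

**Remark 1.** In [18] the place of $KR_N(m)$ is taken by $C_N(m)/\beta$, where

$$C_N(m)=\mathbf E_{P_N}\sum_s\Big(\frac{\alpha^2}{4\beta n_s}+\frac{\alpha}{4\beta\min_yn_s^y+2}\Big).$$

For $\beta\le1/2$ we have $C_N(m)\ge R_N(m)/2$. The admissible $\beta$ tends to $0$, so theorem 1 improves all three terms of that bound once $N$ exceeds an absolute constant.

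**Remark 2.** Our first two terms are at most those which $\beta=1/2$ would give. This does not decide whether Vert's own estimator works at $\beta=1/2$.

**Remark 3.** The remainder involves only the counts of the comparison model $m$. The other models are unrestricted. However, our $K$ is large and we have not optimized it. If most counts of $m$ are small, the progressive bounds of section 1 have the same order as ours and better constants.

## 4. Optimality of the constants

**Theorem 2.** *Fix $\alpha$ and $c_1,c_2,K\ge0$. Suppose that for every finite $\mathcal X$, every finite $\mathcal M$ with uniform prior and every $N$, some estimator satisfies (2.2) for all exchangeable $P_N$. Then $c_1\ge1$ and*

$$\forall x>0\qquad1+x\le2c_1+c_2\big(x-\log(1+x)\big).\tag{4.7}$$

*In particular, $c_1=1$ forces $c_2\ge1.255$.*

Without the remainder term, the bound $c_1\ge1$ is due to Fogel and Feder ([7]).

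*Proof.* Apply (2.2) to a uniform random permutation of a fixed sequence $z$. For this law, the smallest expected loss in model $m$ is $L_m(z)/N$. Averaging over $z$ drawn from any exchangeable law gives the following bound on the conditional entropy:

$$N\,H(Y_N|X_N,Z_1^{N-1})\le\mathbf E\min_m\big\{L_m+c_1(\alpha-1)D_m+c_2\log|\mathcal M|+KR_m\big\}.\tag{4.8}$$

First take one model, with $\mathcal X$ a single point. Draw $\theta$ uniformly from the simplex, then draw the letters independently from $\theta$. The conditional law of a letter given the others is Laplace's rule, so the left side of (4.8) equals

$$\mathbf E\sum_yn^y\log\frac{N-1+\alpha}{n^y}=\mathbf EL_m+N\log\Big(1+\frac{\alpha-1}N\Big).$$

All counts tend to infinity almost surely, so $\mathbf ER_m\to0$. Hence $c_1\ge1$.

Next let the observations be i.i.d., with $X=(X^1,\dots,X^M)$ uniform on $\{1,\dots,D\}^M$, and $Y$ uniform and independent of $X$. Take the $M$ models $s_m(X)=X^m$. Let $L_0\le N\log\alpha$ be the smallest loss with a single context. Then $2(L_0-L_m)\ge0$ is the likelihood ratio statistic for the independence of $X^m$ and $Y$.

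Let $(e_b)$ and $(e'_c)$ be orthonormal bases of the centered functions on $\{1,\dots,D\}$ and on $\mathcal Y$. The usual second-order expansion gives

$$2(L_0-L_m)=\sum_{b,c}\Big(N^{-1/2}\sum_ie_b(X_i^m)e'_c(Y_i)\Big)^2+o_P(1).$$

The products $e_b(X^m)e'_c(Y)$ are orthonormal as $(m,b,c)$ varies. The $M$ statistics therefore converge jointly to independent $\chi^2_d$ variables $Q_m$, with $d=(\alpha-1)(D-1)$. By (4.8) and Fatou's lemma,

$$\tfrac12\mathbf E\max_mQ_m\le c_1(\alpha-1)D+c_2\log M.$$

Choose $M=\lceil d/\mathbf P(Q_1\ge(1+x)d)\rceil$. Then $\max_mQ_m\ge(1+x)d$ with probability at least $1-e^{-d}$. Cramér's theorem gives $\log M=\frac d2(x-\log(1+x))+o(d)$. Letting $D\to\infty$ proves (4.7), and $x=3.92$ gives the last claim. □

In the first example $C_N(m)\to0$ as well. Hence no estimator satisfies the bound of [18] for all $N$ with a fixed $\beta>1/2$.

## 5. Independent observations and context trees

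For independent data, the same estimator attains the classical parameter cost $(\alpha-1)D_m/2$.

**Theorem 3.** *If $P_N=P^{\otimes N}$, the estimator of theorem 1 satisfies (2.2) with $c_1=1/2$, $c_2=1.26$ and $K+1$ in place of $K$.*

*Proof.* The best parameter of model $m$ is $\theta_s^y=P(Y=y\,|\,s_m(X)=s)$. With $\mu_s^y=n_s\theta_s^y$,

$$\sum_i\log\frac1{p_{m,\theta}(Y_i|X_i)}-L_m=\sum_{s,y}\Big(n_s^y\log\frac{n_s^y}{\mu_s^y}-n_s^y+\mu_s^y\Big).$$

Consider one term and drop its indices. It is nonnegative. If $\mu>0$ it is also at least $\frac{(n-\mu)^2}{2\mu}-\frac{(n-\mu)^3}{6\mu^2}$, because $n\log n$ has a positive fourth derivative. Given $n_s$, the count $n$ is binomial, so the conditional mean of the term is at least

$$\frac{1-\theta}2-\min\Big(\frac12,\frac1{6\mu}\Big)\ge\frac{1-\theta}2-\frac1{\mu+1}\ge\frac{1-\theta}2-\mathbf E\Big[\frac1{n+1}\Big|n_s\Big].$$

The whole sum thus has mean at least $(\alpha-1)D_m/2-R_N(m)$. Now take expectations in (3.6). □

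In this case $R_N(m)\le\sum_{s,y}\min\{1,1/(NP(s_m(X)=s,Y=y))\}$.

The context tree prior of [18, section 5] satisfies $\log(1/\pi(m))\le(1+\log\alpha)D_m$. Apart from the remainder, each node of a tree therefore costs

$$\frac{\alpha-1+1.26(1+\log\alpha)}N\quad\text{(exchangeable data)},\qquad\frac{\frac{\alpha-1}2+1.26(1+\log\alpha)}N\quad\text{(i.i.d. data)}.$$

The best sample split gives $(\sqrt{\alpha-1}+\sqrt{1+\log\alpha})^2/N$, up to rounding.

## 6. Proof of theorem 1

We compare the leave-one-out loss at time $t$ with the derivative of a free energy. Their difference consists of a gain from mixing and a cost due to the data dependence of the experts. Condition (3.3) will ensure that the gain covers the cost.

Throughout, $C$ and the constants in $O(\cdot)$ are absolute. We fix $\zeta\in(0,1/4]$, to be chosen in section 6.5, and put $\eta=\zeta^2$ and $\delta=\zeta^3$.

### 6.1. Choice of the schedule

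Differentiating $v=t^2/p-t^2$ gives

$$1-v'-2t=(p'-1)h^2+(1-h)^2.\tag{6.9}$$

A constant $h<\sqrt3-1$ already defines a schedule with $T=h$, since then $v'+2t+2v\le h+h^2/2<1$. This gives $c_2=1.37$. Letting $h$ vary does better.

**Lemma 1.** *There is a schedule with $T=1/1.26$.*

*Proof.* It suffices to satisfy (3.3) with $\kappa=0$ on an interval $[0,T_0]$ with $T_0>1/1.26$. Indeed, for $\gamma<1$ the function $p(t/\gamma)$ has variance function $\gamma^2v(t/\gamma)$. It therefore satisfies $p'\ge1/\gamma$ and $v'+2t+2v\le\gamma$ on $[0,\gamma T_0]$.

On $[0,3/4]$ take
$$v=1-t-e^{-2t},\qquad h=t+v/t,\qquad p=t/h.$$
Then $v'+2t+2v=1$, the function $v$ is concave, and $0\le v\le t$. Put $q=1-h$. By (6.9), $p'\ge1$ is equivalent to $q^2\le2v$.

Since $(tq)'=2v$, we have $q(t)=\int_0^12v(tr)\,dr$. Thus $q$ is concave and $0\le q\le t$. From $v(3/4)=0.026869\ldots$ we get $q(3/4)<0.22$ and $q'(3/4)>-0.22$, so
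$$q(t)\le\min\{t,\ 0.22+0.22(3/4-t)\}.$$
The concave function $\sqrt{2v}$ vanishes at $0$, exceeds $0.5$ at $1/2$ and exceeds $0.23$ at $3/4$. It therefore dominates the first bound on $[0,1/2]$ and the second on $[1/2,3/4]$.

We have $1-p(3/4)=0.04559\ldots$. Continue $p$ with slope $1.03$ until it reaches $1$, at $T_0=0.7942\ldots>1/1.26$. On this last interval $p\ge1.25t$, as one checks at both ends. Hence
$$p'-1+(p/t-1)^2\ge0.0925>2p(1-p).$$
Multiplying by $h^2$ and using (6.9) gives $1-v'-2t\ge2v$. □

### 6.2. Varying one temperature

Let $\rho_0$ be a probability and $\ell\le0$ a finite measurable function. For $b\in[0,1]$ put $\psi(b)=\log\int e^{b\ell}d\rho_0$ and $d\rho_b=e^{b\ell-\psi(b)}d\rho_0$. The function $\psi$ is continuous, and it is smooth for $b>0$, where $\psi''(b)$ is the variance of $\ell$ under $\rho_b$. Define

$$J=\psi(1)-2\psi(\tfrac12)=\int_0^1\min(b,1-b)\psi''(b)\,db,\qquad V=\min_{[\zeta,1-\zeta]}\psi''=\psi''(b^*).$$

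Note that $V\le8J$. We write $\mathbf E_b$ and $\|\cdot\|_b$ for the mean and the $L^2$ norm under $\rho_b\otimes\rho_b$, with subscript $*$ when $b=b^*$. The squared Hellinger distance is $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 2.** *Let $b,c\in[0,1]$.*

*(a) We have $\mathsf H^2(\rho_b,\rho_c)\le J$. For every bounded $f$,*
$$\|f\|_b\le\|f\|_c+\sqrt{2J}\,\|f\|_\infty,\qquad|\mathbf E_bf-\mathbf E_cf|\le\sqrt{2J}\,(\|f\|_b+\|f\|_c).$$

*(b) If $G$ is continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $|G''|\le M\psi''$, then*
$$|G(b)-G(0)-bG'(b^*)|\le2MJ/\zeta.$$

*Proof.* (a) The Hellinger affinity of $\rho_b$ and $\rho_c$ is $\exp(\psi(\frac{b+c}2)-\frac{\psi(b)+\psi(c)}2)$. So for $b\le c$,
$$\mathsf H^2\le\psi(b)+\psi(c)-2\psi\big(\tfrac{b+c}2\big)=\int_b^c\min(r-b,c-r)\psi''(r)\,dr\le J.$$
For the product measures $\mathsf H^2\le2J$. The two remaining claims follow from the triangle and Cauchy-Schwarz inequalities.

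(b) For $r$ between $b$ and $b^*$ we have $|b-r|\le\min(r,1-r)/\zeta$. Taylor's formula gives $|G(b)-G(b^*)-(b-b^*)G'(b^*)|\le MJ/\zeta$. Apply this at $b$ and at $0$. □

### 6.3. Removing one observation

Fix $z_1^N$, $I=\{1,\dots,N\}$ and $t\in(0,T)$. Counts and $\mathrm{pen}$ now refer to the whole sample. We will use
$$\sum_s\frac{\alpha^2}{a_s}\le\sum_{s,y}\frac1{a_s^y}\le\frac{\mathrm{pen}(m)}{k^3}.\tag{6.10}$$

Let $\ell_j(\omega)=\log f_\omega^{I\setminus j}(y_j|x_j)\le0$. For $u\in[0,1]^N$, let $\rho_{i,b}$ be the posterior $\rho^I_{t,u}$ with $u_i$ replaced by $b$. This is a family as in section 6.2, with $\ell=\ell_i$. The associated quantities $\psi_i,J_i,V_i,b_i^*$ do not depend on $u_i$.

By (3.4), $\rho_{t,u}^{I\setminus i}$ is proportional to $e^{-\epsilon_i}\rho_{i,0}$, where

$$\epsilon_i=\sum_{j\ne i}u_j\log\frac{f_\omega^{I\setminus j}(y_j|x_j)}{f_\omega^{I\setminus\{i,j\}}(y_j|x_j)}+\log\frac{d\Pi^I}{d\Pi^{I\setminus i}}-t\big(\mathrm{pen}^I-\mathrm{pen}^{I\setminus i}\big).$$

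This function does not depend on $u_i$ either. Let $\bar\epsilon_i$ be $\epsilon_i$ clipped to $[-\delta,\delta]$.

For an expert $\omega$, let $\chi_s^y$ be the indicator that $(s,y)$ is tied, and let $\Theta_s=\sum_y\chi_s^y\hat\theta_s^y$. From now on we omit the index $s$ when $s=s_m(x_i)$. Define a matrix $A(\omega)$ by $A_{ij}=0$ if $i$ and $j$ have different contexts, and otherwise by

$$A_{ij}=\sum_y\chi^y\frac{(\mathbf 1_{y_i=y}-\hat\theta^y)(\mathbf 1_{y_j=y}-\hat\theta^y)}{a^y}=\frac{\chi^{y_i}\mathbf 1_{y_i=y_j}}{a^{y_i}}-\frac{\chi^{y_i}+\chi^{y_j}-\Theta}a.\tag{6.11}$$

Finally put

$$\xi_i=\sum_jA_{ij}(u_j-t),\qquad r_i=\frac k{a^{y_i}}+\frac{\alpha k}a+\frac{k^2}{n^{y_i}+k^4},\qquad\varphi_i=\frac1{(a^{y_i})^2}+\sum_y\frac{\hat\theta^y}{(a^y)^2}.$$

Then $r_i\le3$ and $\varphi_i\le2/k^2$, and (6.10) gives

$$\sum_i(r_i^2+\varphi_i)\le C\,\mathrm{pen}(m)/k.\tag{6.12}$$

**Lemma 3.**

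*(a) $A$ is symmetric, $0\preceq A\preceq\mathrm{Id}$, and $\sum_j|A_{ij}|\le3$.*

*(b) $\epsilon_i=(Au)_i+O(1/k)$ and $\epsilon_i=\xi_i+O(r_i)$. In particular $|\epsilon_i|\le C$.*

*(c) There is $k_0(\delta)\ge1/\delta$ such that, for $k\ge k_0(\delta)$ and all $b\in[0,1]$,*
$$\mathbf E_{\rho_{i,b}}\big[\,|\epsilon_i-\bar\epsilon_i|\ \big|\ m\big]\le\varphi_i.$$

*Proof.* (a) The first expression in (6.11) shows that $A$ is symmetric and positive semidefinite. The second bounds the row sums.

For a real vector $u$, let $U^y$ be the sum of the $u_j$ over the observations of a given context with letter $y$, and let $U=\sum_yU^y$. This context contributes to $u^\top Au$ at most
$$\sum_y\frac{(U^y-\hat\theta^yU)^2}{a^y}=\sum_y\frac{(U^y)^2}{a^y}-\frac{U^2}a.$$
By Cauchy-Schwarz, this is at most the sum of the $u_j^2$ over the context.

(b) Only indices $j$ in the context of $i$ contribute to the sum defining $\epsilon_i$. For these, the free coordinates cancel and the logarithm equals

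$$\chi^{y_j}\Big(\mathbf 1_{y_i=y_j}\log\frac{a^{y_i}-1}{a^{y_i}-2}+\log\frac{a-2}{a-1}\Big)+\frac{a\Theta-\chi^{y_j}}{(a-1)(a-2)}-\frac{\chi^{y_i}}{a-2}.$$

This is $A_{ij}+O(\mathbf 1_{y_i=y_j}(a^{y_i})^{-2}+a^{-2})$. The errors sum over $j$ to $O(1/a^{y_i})$, and the missing term $A_{ii}u_i$ has the same order.

Consider the prior. Removing $i$ changes $\log\hat\theta^{y_i}$ by $O(1/a^{y_i})$, and likewise the log-probabilities that this coordinate is tied or free. It changes the other $\log\hat\theta^y$ of the context by $O(1/a)$. The log-density of $W$ is 1-Lipschitz, so $\log(d\Pi^I/d\Pi^{I\setminus i})=O(1/a^{y_i}+\alpha/a)$. The penalty changes by at most $k^2/(n^{y_i}+k^4)$. Hence $\epsilon_i-(Au)_i$ is both $O(1/k)$ and $O(r_i)$.

Moreover,
$$(Au)_i=\chi^{y_i}\Delta^{y_i}-\sum_y\hat\theta^y\chi^y\Delta^y,\qquad\Delta^y=\frac{U^y}{a^y}-\frac Ua\in[-1,1].\tag{6.13}$$
For $u=(1,\dots,1)$ we have $\Delta^y=\alpha k/a-k/a^y$, so $\sum_jA_{ij}=O(r_i)$. This proves (b).

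(c) Set $u_i=b$. For large $k$, (b) and (6.13) give
$$|\epsilon_i-\bar\epsilon_i|\le\chi^{y_i}\mathbf 1_{|\Delta^{y_i}|>\delta/4}+\sum_y\hat\theta^y\chi^y\mathbf 1_{|\Delta^y|>\delta/4}.$$
So it suffices to show that, given $m$, a coordinate with $|\Delta^y|>\delta/4$ is tied with posterior probability at most $(a^y)^{-2}$.

Given $m$, the posterior is a product over coordinates. A free coordinate has likelihood factor $\mathcal L(\lambda)=\lambda^{U^y}e^{-U\lambda}$. A tied coordinate has a factor at most $\mathcal L(\hat\theta^y)$. Indeed, removing an observation with letter $y$ lowers $\hat\theta^y$, and $\lambda e^{-\lambda}$ increases on $(0,1]$. Removing any other observation of the context raises $\hat\theta^y$, and $e^{-\lambda}$ decreases.

For $|w|\le1$, since $U\hat\theta^y\le a^y$,
$$\log\frac{\mathcal L(\hat\theta^ye^w)}{\mathcal L(\hat\theta^y)}\ge a^y(\Delta^yw-w^2).$$
This is at least $a^y\delta^2/128$ when $w$ has the sign of $\Delta^y$ and $\delta/16\le|w|\le\delta/8$. These free values have prior mass at least $\delta/(32e\,a^y)$. The posterior probability of being tied is thus at most $32e\,a^y\delta^{-1}\exp(-a^y\delta^2/128)$. This is below $(a^y)^{-2}$ whenever $a^y\ge k_0(\delta)$. □

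### 6.4. The cost of data-dependent experts

Assume $k\ge k_0(\delta)$, and let $u$ have its law at time $t$. Given $u$, draw $\omega$ and $\omega'$ independently from $\rho^I_{t,u}$. We write $\langle\cdot\rangle$ for the mean over $(\omega,\omega')$ and $\mathbf E$ for the mean over $(u,\omega,\omega')$. A prime on a function of the expert means evaluation at $\omega'$.

**Lemma 4.** $\displaystyle\mathbf E\sum_i\bar\epsilon_i^{\,4}\le C\delta^2\,\mathbf E\sum_iJ_i+\frac Ck\mathbf E\,\mathrm{pen}(m)$.

*Proof.* We first bound the mutual information $\mathcal I(\omega;u)$. The weights are independent, so the chain rule gives $\mathcal I(\omega;u)\le\sum_i\mathcal I(\omega;u_i\,|\,(u_j)_{j\ne i})$. Fix the other weights and bound relative entropy by the $\chi^2$ divergence. The information between $\omega$ and $u_i$ is then at most
$$\int\frac{p(1-p)(d\rho_{i,h}-d\rho_{i,0})^2}{p\,d\rho_{i,h}+(1-p)\,d\rho_{i,0}}\le\mathsf H^2(\rho_{i,h},\rho_{i,0})\le J_i,$$
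because $p(1-p)(\sqrt x+\sqrt y)^2\le px+(1-p)y$. Hence $\mathcal I(\omega;u)\le\mathbf E\sum_iJ_i$.

By lemma 3(b), $|\bar\epsilon_i|\le\min(\delta,|\xi_i|)+Cr_i$, and the terms $r_i^4$ are controlled by (6.12). By (6.11), $|\xi_i|$ is at most a sum of three terms $|e_B|$, where
$$e_B=\frac1{a_B}\sum_{j\in B}\sigma_j(u_j-t),\qquad\sigma_j\in\{0,1\},\quad a_B\ge|B|.$$
In each term $B$ is the block containing $i$ in a partition of $I$, either by context or by context and letter. The partition and the numbers $\sigma_j,a_B$ depend only on $\omega$, and $\sum_B1/a_B\le\mathrm{pen}(m)/k$.

Consider one of the three terms and put $\Gamma_B=\delta^{-2}a_B\min(\delta,|e_B|)^4\le a_Be_B^2$. Fix $\omega$ and let $u$ have its product law. Hoeffding's inequality gives $\mathbf P(|e_B|>x)\le2e^{-2a_Bx^2}$, so
$$\mathbf E_ue^{\Gamma_B}\le1+\delta^{-2}\mathbf E_u\big[a_Be_B^4\exp(a_Be_B^2)\big]\le1+\frac C{\delta^2a_B}.$$
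Under this law the blocks are independent. The Donsker-Varadhan inequality, applied to the conditional law of $u$ given $\omega$, yields
$$\mathbf E\sum_B\Gamma_B\le\mathcal I(\omega;u)+C\delta^{-2}\,\mathbf E\,\mathrm{pen}(m)/k.$$
Multiplying by $\delta^2$ finishes the proof. □

The cost to be controlled is
$$S_i=\log\int e^{-\epsilon_i}d\rho_{i,0}-\log\int e^{-\epsilon_i}d\rho_{i,1}.$$

**Lemma 5.** $\displaystyle\mathbf E\sum_iS_i\le\mathbf E\sum_i\big(vV_i+C\zeta J_i\big)+\frac C{\delta k}\mathbf E\,\mathrm{pen}(m)$.

*Proof.* In the first two steps we fix $u$ and $i$ and drop the index $i$. Note that $\langle\cdot\rangle$ is $\mathbf E_b$ at $b=u_i$.

*Step 1: linearization.* Let $G(b)=-\log\mathbf E_be^{-\bar\epsilon}$. Lemma 2(a), applied to $\sqrt\varphi$, gives $\mathbf E_b\varphi\le2\langle\varphi\rangle+8J/k^2$. By lemma 3(b) and (c),
$$S=G(1)-G(0)+O(\langle\varphi\rangle+\delta J).$$
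Now $G''(b)$ is the difference between the variances of $\ell$ under $\rho_b$ and under its tilt by $e^{-\bar\epsilon}$. The density of this tilt lies in $[e^{-2\delta},e^{2\delta}]$, so $|G''|\le C\delta\psi''$. Lemma 2(b) gives $G(1)-G(0)=G'(b^*)+O(\zeta J)$.

Expanding the exponential,
$$G'(b^*)=-\frac{\mathrm{Cov}_*(\ell,e^{-\bar\epsilon})}{\mathbf E_*e^{-\bar\epsilon}}=\mathrm{Cov}_*(\ell,\bar\epsilon)+O\big(\sqrt V\,\|\bar\epsilon^{\,2}\|_*\big).$$
By lemma 2(a), $\|\bar\epsilon^{\,2}\|_*\le\langle\bar\epsilon^{\,4}\rangle^{1/2}+\delta^2\sqrt{2J}$. The last error is therefore $O(\delta J+\delta^{-1}\langle\bar\epsilon^{\,4}\rangle)$.

*Step 2: two replicas.* Let $\tau(\omega,\omega')$ be $\ell-\ell'$ clipped to $[-\eta,\eta]$. We have $|\ell-\ell'-\tau|\le(\ell-\ell')^2/\eta$ and $\mathbf E_*(\ell-\ell')^2=2V$. Hence
$$\mathrm{Cov}_*(\ell,\bar\epsilon)=\tfrac12\mathbf E_*[\tau(\bar\epsilon-\bar\epsilon')]+O(\delta V/\eta),$$
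and, by lemma 2(a),
$$\langle\tau^2\rangle\le\big(\sqrt{2V}+\eta\sqrt{2J}\big)^2\le2V+C\eta J.\tag{6.14}$$
By the same lemma, replacing $\mathbf E_*$ by $\langle\cdot\rangle$ in the covariance formula costs $O(\delta J)$. By lemma 3, then replacing $\bar\epsilon$ by $\xi$ costs at most
$$C\langle|\tau|r\rangle+C\langle\varphi\rangle\le C\delta J+C\delta^{-1}\langle r^2+\varphi\rangle.$$
Summing over $i$, and using (6.12) and lemma 4, we get
$$\mathbf E\sum_iS_i\le\frac12\mathbf E\sum_i\tau_i(\xi_i-\xi_i')+C\zeta\,\mathbf E\sum_iJ_i+\frac C{\delta k}\mathbf E\,\mathrm{pen}(m).\tag{6.15}$$

*Step 3: integration by parts.* Let $w=(A(\omega)-A(\omega'))\tau$, where now $\tau=(\tau_i)_{i\in I}$. As a function of $(\omega,\omega')$, the vector $w$ does not depend on $u$. By symmetry of $A$,
$$\sum_i\tau_i(\xi_i-\xi_i')=\sum_j(u_j-t)w_j.$$
Lemma 3(a) gives $|w_j|\le6\eta$. It also shows that $A(\omega)-A(\omega')$ has operator norm at most $1$, so $\sum_jw_j^2\le\sum_i\tau_i^2$.

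Fix $j$ and the weights other than $u_j$. Let $G_j(b)$ be the mean of $w_j$ under $\rho_{j,b}\otimes\rho_{j,b}$. Its second derivative is the covariance of $w_j$ with $(\ell_j+\ell_j'-2\psi_j'(b))^2$, so $|G_j''|\le24\eta\,\psi_j''$. By lemma 2(b),
$$\mathbf E_{u_j}\big[(u_j-t)G_j(u_j)\big]=p(1-p)h\,\big(G_j(h)-G_j(0)\big)=vG_j'(b_j^*)+O(\zeta J_j).$$
By lemma 2(a), for either value of $u_j$,
$$G_j'(b_j^*)=\mathrm{Cov}_*(w_j,\ell_j+\ell_j')\le\tfrac12\|w_j\|_*^2+V_j\le\tfrac{1+\eta}2\langle w_j^2\rangle+V_j+C\eta J_j.$$
Sum over $j$, and use $\sum_jw_j^2\le\sum_i\tau_i^2$ together with (6.14). This gives
$$\frac12\mathbf E\sum_j(u_j-t)w_j\le\mathbf E\sum_j(vV_j+C\zeta J_j).$$
Inserting this bound in (6.15) proves the lemma. □

### 6.5. Upper bound for the risk

The mean of $e^{\ell_i}$ under $\rho_{t,u}^{I\setminus i}$ is $\exp(\psi_i(1)-S_i)$. The normalization in (3.5) can only increase probabilities, so Jensen's inequality gives

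$$\sum_i\log\frac1{g(y_i|x_i;(z_j)_{j\ne i})}\le\frac1T\int_0^T\mathbf E\sum_i\big(S_i-\psi_i(1)\big)\,dt.\tag{6.16}$$

Consider the free energy
$$F(t)=\mathbf E_u\log\int\exp\Big(-t\,\mathrm{pen}(m)+\sum_ju_j\ell_j\Big)\,d\Pi^I.$$
It is continuous on $[0,T]$ and piecewise $C^1$ for $t>0$, with $F(0)=0$. The factor $e^{-t\,\mathrm{pen}}$ makes $\mathbf E\,\mathrm{pen}(m)$ finite for $t>0$. Differentiating through $p$, $h$ and $t$,
$$F'(t)=\mathbf E\sum_i\big(p'\psi_i(h)+ph'\psi_i'(h)\big)-\mathbf E\,\mathrm{pen}(m).$$

Since $p'h+ph'=1$, integration by parts gives
$$\psi_i(1)-p'\psi_i(h)-ph'\psi_i'(h)=\int_0^1\Lambda(b)\psi_i''(b)\,db,\qquad\Lambda(b)=\begin{cases}(p'-1)b,&b<h,\\1-b,&b\ge h.\end{cases}$$
By (3.3) and (6.9),
$$\kappa\min(b,1-b)\le\Lambda(b)\le\sup p',\qquad\int_0^1\Lambda=\tfrac12(1-v'-2t)\ge v+\kappa.$$
Subtract $\kappa\min(b,1-b)$ from $\Lambda$ and use $\psi_i''\ge V_i$ on $[\zeta,1-\zeta]$. We obtain
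$$\int_0^1\Lambda\psi_i''\ge\kappa J_i+\big(v+\tfrac34\kappa-2\zeta\sup p'\big)V_i.$$

Let $C$ be the constant of lemma 5. Choose $\zeta$ so that $C\zeta\le\kappa$ and $4\zeta\sup p'\le\kappa$. Then choose $k\ge\max(k_0(\delta),C/\delta)$. Both choices depend on the schedule only. Lemma 5 now gives
$$\mathbf E\sum_i\big(S_i-\psi_i(1)\big)\le-F'(t),$$
so the right side of (6.16) is at most $-F(T)/T$.

Fix $m$. In the integral defining $F(T)$, keep only the expert of model $m$ whose coordinates are all tied. Since $\mathbf E_uu_j=T$,
$$-\frac{F(T)}T\le\frac1T\log\frac1{\pi(m)}+\frac1T\sum_{s,y}\log\frac{a_s^y}{a_s^y-1}+\mathrm{pen}(m)+\sum_{s,y}n_s^y\log\frac{a_s-1}{a_s^y-1}.$$
The second and third terms are at most $R_m/T$ and $k^6R_m$. The last term exceeds $L_m$ by the sum, over nonempty contexts, of
$$n_s\log\Big(1+\frac{\alpha k-1}{n_s}\Big)-\sum_yn_s^y\log\Big(1+\frac{k-1}{n_s^y}\Big)\le\alpha-1+\sum_y\frac{(k-1)^2}{n_s^y+k-1},$$
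where we used $\frac x{1+x}\le\log(1+x)\le x$. This proves (3.6) with $K=k^6+k^2+1/T$.

Finally, $g$ is symmetric in its training sample. Under an exchangeable law, all terms on the left of (3.6) therefore have the same mean. Also $\mathbf E_{P_N}L_m\le-N\,\mathbf E_{P_N}\log p_{m,\theta}(Y_N|X_N)$ for every $\theta$. Take expectations in (3.6), divide by $N$, and subtract $H(Y_N|X_N,Z_1^{N-1})$. With the schedule of lemma 1, this proves theorem 1. □

## 7. Conclusion

Up to a remainder which is negligible for large counts, mixing finite context models need not increase the cost of estimating their parameters. For exchangeable data, the smallest model cost compatible with this is $c_2\log(1/\pi(m))/N$, with $1.255\le c_2\le1.26$.

We have not determined the exact value of $c_2$, nor whether the remainder can be removed while keeping $c_1=1$ and a finite $c_2$. An efficient implementation of (3.5) on context trees also remains to be found.

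## References

[1] Barron, A. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer, 1987.

[2] Blanchard, G. The "progressive mixture" estimator for regression trees. *Ann. Inst. H. Poincaré Probab. Statist. 35* (1999), 793–820.

[3] Braess, D., and Sauer, T. Bernstein polynomials and learning theory. *J. Approx. Theory 128* (2004), 187–206.

[4] Catoni, O. *Statistical Learning Theory and Stochastic Optimization*. Lecture Notes in Mathematics 1851. Springer, 2004.

[5] Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[6] Dziugaite, G. K., and Roy, D. M. Data-dependent PAC-Bayes priors via differential privacy. In *NeurIPS* (2018).

[7] Fogel, Y., and Feder, M. Leave-one-out learning with log-loss. arXiv:2511.12718, 2025.

[8] Forster, J., and Warmuth, M. K. Relative expected instantaneous loss bounds. *J. Comput. System Sci. 64* (2002), 76–102.

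[9] Høgsgaard, M. M., Rebeschini, P., and Wegel, T. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

[10] Leung, G., and Barron, A. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory 52* (2006), 3396–3410.

[11] Louati, S. Minimax conditional distribution estimation under Kullback-Leibler loss. arXiv:2612.31097, 2026.

[12] Mitchell, T. J., and Beauchamp, J. J. Bayesian variable selection in linear regression. *J. Amer. Statist. Assoc. 83* (1988), 1023–1032.

[13] Newton, M. A., and Raftery, A. E. Approximate Bayesian inference with the weighted likelihood bootstrap. *J. Roy. Statist. Soc. B 56* (1994), 3–48.

[14] Raginsky, M., Rakhlin, A., Tsao, M., Wu, Y., and Xu, A. Information-theoretic analysis of stability and bias of learning algorithms. In *IEEE Information Theory Workshop* (2016).

[15] Russo, D., and Zou, J. Controlling bias in adaptive data analysis using information theory. In *AISTATS* (2016).

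[16] Talagrand, M. *Mean Field Models for Spin Glasses*. Springer, 2011.

[17] van der Hoeven, D., Zhivotovskiy, N., and Cesa-Bianchi, N. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

[18] Vert, J.-P. Double mixture and universal inference. Report DMA-00-15, École normale supérieure, 2000.

[19] Vert, J.-P. Adaptive context trees and text clustering. *IEEE Trans. Inform. Theory 47* (2001), 1884–1901.

[20] Yang, Y. Mixing strategies for density estimation. *Ann. Statist. 28* (2000), 75–87.
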